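\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,pgfplots}
\pgfplotsset{compat=newest}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\allowdisplaybreaks

\begin{document}
\title{An Improved Joint-Decoding Threshold for the Sum Capacity of Many-to-one Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
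\maketitle

\begin{abstract}
We determine the sum capacity of the $K$-user Gaussian many-to-one interference channel in new mixed-interference regimes. In these regimes the interfered receiver decodes the strong interferers jointly with its own signal and treats the weak ones as noise. Gnanasambandam, Chaluvadi and Bhashyam showed that, under a decodability condition, this scheme is optimal once the gain of the limiting strong interferer exceeds a threshold. Under the same decodability condition, we strictly lower the threshold whenever a weak interferer is present, and we allow a larger set of weak gains. Suppose there is one weak interferer, or several identical ones whose squared gains sum to less than one. Then the new threshold is the best possible among those that do not depend on the power of the strong interferer. The converse replaces a single genie signal by an infinite sequence of genie signals whose costs telescope.
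\end{abstract}

\section{Introduction}
Exact sum capacity results for the Gaussian interference channel (IC) cover only parts of the parameter space. Decoding the interference is optimal when it is strong enough \cite{Car75,HK81}. Treating it as noise is optimal under the noisy interference conditions of \cite{SKC09,MK09,AV09}. For two users, Tan and Jafar \cite{TJ26} recently enlarged the noisy interference regime.

In the many-to-one IC, transmitters $2,\ldots,K$ interfere at receiver 1 and nowhere else. Its capacity is known within a constant gap \cite{BPT10,JWV10}. Its sum capacity was found for noisy interference in \cite{AV09,CJ09}, for a mixture of noisy and successively decodable interference in \cite{PBC16}, and for some symmetric strong channels, using lattice codes, in \cite{ZG15}.

The closest earlier work is that of Gnanasambandam, Chaluvadi and Bhashyam \cite{GCB17}. In their case $\mathcal{MI}k_1$, receiver 1 decodes interferers $2,\ldots,k$ jointly with its own signal, user $k$ is the one that limits the sum rate, and interferers $k+1,\ldots,K$ are treated as noise. Let $h_i$ and $P_i$ be the cross gains and powers, and put
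\[
Q=\sum_{i>k}h_i^2P_i,\qquad A=\sum_{i>k}h_i^2 .
\]
The converse in \cite[Thm.~4]{GCB17} needs a $\rho$ with $A\le1-\rho^2$ and $\rho h_k=1+Q$. Equivalently,
\begin{equation}\label{old}
A<1,\qquad h_k^2\ge b_{\mathrm{old}}:=\frac{(1+Q)^2}{1-A}.
\end{equation}
The extension to general $K$-user ICs in \cite{CMB19} gives the same condition for this channel.

In this paper, we keep the scheme and the decodability condition of \cite{GCB17} and weaken (\ref{old}). We assume that there are $m=K-k\ge1$ weak interferers.
\begin{itemize}
\item Whenever $A<1$, the threshold $b_{\mathrm{old}}$ can be multiplied by $e^{-(Q+A)/(1+Q)}<1$. This is a special case of Theorem~\ref{main}, which also covers some channels with arbitrarily large $A$.
\item If $A<1$ and $\theta=h_i^2(1+P_i)/(1+Q)$ is the same for all weak interferers, the threshold becomes
\begin{equation}\label{bstar}
b^\star=(1+Q)\left(\frac{e^{-\theta}}{1-\theta}\right)^{m}.
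\end{equation}
This includes every channel with one weak interferer of gain below one in magnitude. For $m\ge2$ we have $b^\star\le(4/e)(1+Q)$, whereas $b_{\mathrm{old}}$ grows quadratically in $Q$.
\item The threshold (\ref{bstar}) cannot be lowered uniformly in $P_k$. If $h_k^2<b^\star$, the power $P_k$ is large and the decodability condition is strict, then the scheme is strictly suboptimal (Theorem~\ref{nec}).
\end{itemize}
For one strong interferer and identical weak ones, Theorem~\ref{below} also gives the sum capacity within $O(1/P_2)$ on a range of gains that can extend below the threshold. Fig.~\ref{fig} illustrates the new exact region for three users.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\begin{axis}[width=9cm,height=6cm,xmin=0.9,xmax=2.2,ymin=0,ymax=0.9,
 xlabel={$|h_2|$},ylabel={$|h_3|$},samples=60,legend pos=north west]
\addplot[blue,thick,domain=0:0.7214]
 ({(1+2*x^2)/sqrt(1-x^2)*exp(-1.5*x^2/(1+2*x^2))},{x});
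\addplot[red,dashed,thick,domain=0:0.5434] ({(1+2*x^2)/sqrt(1-x^2)},{x});
\addplot[black,domain=0:0.9] ({sqrt(3+2*x^2)},{x});
\legend{$h_2^2=b^\star$,$h_2^2=b_{\mathrm{old}}$}
\end{axis}
\end{tikzpicture}
\caption{The 3-user channel with $P_1=P_2=P_3=2$. The black curve is the decodability limit $h_2^2=1+P_1+Q$. The region between the dashed and black curves was solved in \cite{GCB17}. Theorem~\ref{main} extends it to the solid blue curve.}
\label{fig}
\end{figure}

\section{Channel Model in standard form}
The channel outputs are
\[
y_1=x_1+\sum_{i=2}^Kh_ix_i+z_1,\qquad y_i=x_i+z_i,\quad 2\le i\le K,
\]
where $z_i\sim\cN(0,1)$, $h_i\ne0$, and transmitter $i$ has average power at most $P_i>0$. We write $\Cs$ for the sum capacity. Logarithms are natural, and $\log^+=\max(\log,0)$. Bold letters denote vectors in $\mathbb{R}^n$, and $\bz$ is a standard Gaussian vector independent of all signals.

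Fix $2\le k<K$, and let $\cB=\{2,\ldots,k\}$ and $\cW=\{k+1,\ldots,K\}$. Besides $Q$, $A$ and $m$ defined above, we use
\[
T=1+P_1+h_k^2P_k+Q,\qquad \sigma_i=h_i^2(1+P_i)\quad(i\in\cW),
\]
\[
C(x)=\frac12\log(1+x),\qquad g(\theta)=\frac{e^{-\theta}}{1-\theta}\quad(0\le\theta<1).
\]

\section{Achievable sum rate for the simple Han-Kobayashi scheme}
We recall the rate of the simple Han-Kobayashi (HK) scheme of \cite{GCB17}. For $\cE\subseteq\cB$, define
\[
\Phi(\cE)=\frac{1+Q+P_1+\sum_{i\in\cE}h_i^2P_i}{(1+Q)\prod_{i\in\cE}(1+P_i)} .
\]

\begin{proposition}[\cite{GCB17}]\label{ach}
$\Cs\ge\sum_{i=2}^KC(P_i)+\frac12\log^+\min_{\cE\subseteq\cB}\Phi(\cE)$.
\end{proposition}
\begin{proof}
Use independent Gaussian codebooks, and let $R_i$ approach $C(P_i)$ for $i\ge2$. Receiver 1 treats the users in $\cW$ as noise and applies simultaneous nonunique decoding \cite{EK11} to the others. It recovers its message if
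\[
R_1+\sum_{i\in\cE}R_i<C\left(\frac{P_1+\sum_{i\in\cE}h_i^2P_i}{1+Q}\right),\qquad\forall\,\cE\subseteq\cB .
\]
These inequalities hold when $R_1<\frac12\log\min_\cE\Phi(\cE)$. If this bound is not positive, user 1 stays silent.
\end{proof}

The \emph{decodability condition} of case $\mathcal{MI}k_1$, which is \cite[eq.~(19)]{GCB17}, reads
\begin{equation}\label{dec}
\Phi(\{k\})\le\Phi(\cE),\qquad\forall\,\cE\subseteq\cB,\ \cE\ne\{k\}.
\end{equation}
For $k=2$ it is just $h_2^2\le1+P_1+Q$. Under (\ref{dec}), Proposition~\ref{ach} gives $\Cs\ge S^\star$, where
\begin{equation}\label{Sstar}
S^\star=\sum_{i=2,\,i\ne k}^KC(P_i)+\frac12\log\frac{T}{1+Q}.
\end{equation}

\section{Sum capacity results}
\subsection{Optimality of joint decoding}

\begin{theorem}\label{main}
Suppose that a number $\nu\in(0,1)$ and an integer $L\ge1$ satisfy
\begin{equation}\label{weak}
\max_{i\in\cW}h_i^2\le\nu,\qquad L\max_{i\in\cW}\sigma_i\le Q+\nu,\qquad L\sum_{i\in\cW}h_i^2\sigma_i\le\nu(Q+\nu),
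\end{equation}
and that, with $\Theta=(Q+\nu)/(1+Q)$,
\begin{equation}\label{strong}
h_k^2\ge b:=(1+Q)\,g(\Theta/L)^L .
\end{equation}
Then $\Cs\le S^\star$. If (\ref{dec}) also holds, then $\Cs=S^\star$.
\end{theorem}

The proof uses two lemmas. For a random vector $\ba$ in $\mathbb{R}^n$ and $\sigma>0$, write
\begin{equation}\label{D}
D_\sigma(\ba)=D\big(P_\ba\,\|\,\cN(0,\sigma I)\big)=\frac n2\log(2\pi e\sigma)-h(\ba)+\frac{\E\|\ba\|^2-n\sigma}{2\sigma}.
\end{equation}
This quantity is nonnegative, and $D_{c^2\sigma}(c\ba)=D_\sigma(\ba)$ for $c\neq0$. The first lemma is the main step. It compares an arbitrary additive noise with Gaussian noise, for an arbitrary input.

\begin{lemma}\label{split}
Let $Q>0$, $\nu\in(0,1)$ and an integer $L\ge1$ be arbitrary, and define $\Theta$ and $b$ as in Theorem~\ref{main}. For all independent bounded random vectors $\bv$ and $\bs$,
\[
I(\bv;\bv+\sqrt b\,\bz)-I(\bv;\bv+\bs+\bz)\le L\,D_{Q+\nu}(\bs+\sqrt\nu\,\bz)-D_{Q+1}(\bs+\bz).
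\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{lemma}\label{merge}
Assume (\ref{weak}). For all independent, bounded, zero-mean $\bx_i$, $i\in\cW$,
\[
L\,D_{Q+\nu}\Big(\sum_{i\in\cW}h_i\bx_i+\sqrt\nu\,\bz\Big)\le\sum_{i\in\cW}D_{1+P_i}(\bx_i+\bz).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Neither lemma places a power constraint on the random vectors.

\begin{proof}[Proof of Theorem~\ref{main}]
Achievability under (\ref{dec}) is Proposition~\ref{ach}.

For the converse, take codes of length $n$ and sum rate $S$ with vanishing error probability. The codewords $\bx_i$ are independent and take finitely many values. Subtracting their means changes no mutual information and increases no power, so we assume that they have zero mean. Put
\[
\bv=h_k\bx_k,\qquad \bs=\sum_{i\in\cW}h_i\bx_i,\qquad e_i=nP_i-\E\|\bx_i\|^2\ge0 .
\]
Give $\bx_2,\ldots,\bx_{k-1}$ to receiver 1. By Fano's inequality, for some $\epsilon_n\to0$,
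\begin{align*}
n(S-\epsilon_n)&\le h(\bx_1+\bv+\bs+\bz)-h(\bv+\bs+\bz)+\sum_{i=2}^KI(\bx_i;\by_i)\\
&\overset{(a)}\le\frac n2\log(2\pi eT)+n\sum_{i=2}^{k-1}C(P_i)+\big[I(\bv;\bv+\sqrt b\,\bz)-I(\bv;\bv+\bs+\bz)\big]\\
&\qquad-h(\bs+\bz)+\sum_{i\in\cW}I(\bx_i;\by_i)\\
&\overset{(b)}\le\frac n2\log(2\pi eT)+n\sum_{i=2}^{k-1}C(P_i)-\big[h(\bs+\bz)+D_{Q+1}(\bs+\bz)\big]\\
&\qquad+\sum_{i\in\cW}\big[I(\bx_i;\by_i)+D_{1+P_i}(\by_i)\big]\\
&\overset{(c)}=nS^\star-\frac12\sum_{i\in\cW}e_i\left(\frac1{1+P_i}-\frac{h_i^2}{1+Q}\right)\\
&\overset{(d)}\le nS^\star .
\end{align*}
Step (a) uses the Gaussian maximum entropy bound, the identity $h(\bv+\bs+\bz)=h(\bs+\bz)+I(\bv;\bv+\bs+\bz)$, and $I(\bx_k;\by_k)=I(\bv;\bv+|h_k|\bz)$ with $h_k^2\ge b$. Step (b) combines Lemmas~\ref{split} and \ref{merge}. Step (c) follows from (\ref{D}) and $\E\|\bs\|^2=nQ-\sum_{i\in\cW}h_i^2e_i$. Step (d) holds because $\sigma_i\le Q+\nu<1+Q$.
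\end{proof}

\begin{corollary}\label{explicit}
Let $A<1$, $\Theta=(Q+A)/(1+Q)$ and $L=\lfloor(Q+A)/\max_{i\in\cW}\sigma_i\rfloor$. If (\ref{dec}) holds and $h_k^2\ge b=(1+Q)g(\Theta/L)^L$, then $\Cs=S^\star$. Moreover,
\[
b\le e^{-\Theta}\,b_{\mathrm{old}},\qquad\text{and}\qquad b\le\frac4e\,(1+Q)\ \text{ if }L\ge2 .
\]
\end{corollary}
\begin{proof}
Since $\sum_{i\in\cW}\sigma_i=Q+A$, we have $L\ge1$. Take $\nu=A$. The first two conditions in (\ref{weak}) are clear, and the second implies the third. The series
\[
\log g(\Theta/L)^L=\sum_{j\ge2}\frac{\Theta^j}{jL^{j-1}}
\]
increases with $\Theta$ and decreases with $L$. The two bounds follow from $(1+Q)g(\Theta)=e^{-\Theta}b_{\mathrm{old}}$ and $g(1/2)^2=4/e$.
\end{proof}

Table~\ref{tab} compares the two thresholds for three users.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
Result & Lower limit on $h_2^2$ & $|h_3|=0.3$ & $|h_3|=0.5$ & $|h_3|=0.7$\\ \hline
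\cite[Thm.~4]{GCB17} & $\dfrac{(1+h_3^2P_3)^2}{1-h_3^2}$ & 1.53 & 3.00 & 7.69\\ \hline
Corollary~\ref{explicit} & $\dfrac{(1+h_3^2P_3)^2}{1-h_3^2}\exp\left(-\dfrac{h_3^2(1+P_3)}{1+h_3^2P_3}\right)$ & 1.22 & 1.82 & 3.66\\ \hline
\end{tabular}
\caption{Case $\mathcal{MI}2_1$ for the 3-user channel. Both rows require $|h_3|<1$ and $h_2^2\le1+P_1+h_3^2P_3$. The numbers are for $P_3=2$.}
\label{tab}
\end{table}

\begin{remark}
Unlike (\ref{old}), Theorem~\ref{main} does not need $A<1$. Let all $m\ge2$ weak interferers have $h_i^2=1/4$ and $P_i=3$. Then (\ref{weak}) holds with $\nu=2/3$ and $L=2$, so $h_k^2\ge(4/e)(1+Q)$ suffices for the converse. Condition (\ref{old}) fails for every $h_k$ once $m\ge4$.
\end{remark}

\begin{remark}
Each step in the proof of Lemma~\ref{split} is a correlated-noise genie bound of the kind used once in \cite{GCB17,Nam17}. From Tan and Jafar \cite{TJ26} we take the normalized observations, the rotation that merges two of them into one, and the idea of joining two entropies by many steps. The new ingredient is the recursion in Appendix~\ref{appA}. Its steps have finite size, and the divergences left over from earlier genie signals pay for later ones. Polyanskiy and Wu \cite{PW16} also compare a noise with a Gaussian one, but their loss scales as the square root of the divergence. Step (b) above needs a loss that is linear in it.
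\end{remark}

\begin{remark}
For $\nu=A$, Lemma~\ref{merge} follows from Lieb's form of the entropy power inequality \cite{Lieb78}, and Corollary~\ref{explicit} needs only this case. For general $\nu$ we adapt the variance drop argument of \cite{ABBN04,MB07}.
\end{remark}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{nec}
Fix $P_1$, $h_k$, and the gains and powers of the users in $\cW$, with $|h_i|<1$ for $i\in\cW$. Let $\theta_i=\sigma_i/(1+Q)$, and suppose that
\[
h_k^2<b_-:=(1+Q)\prod_{i\in\cW}g(\theta_i).
\]
Then there is a $\bar P$ such that $\Cs>S^\star$ whenever $P_k\ge\bar P$ and the inequalities (\ref{dec}) are strict.
\end{theorem}
\begin{proof}
We use time sharing with power control. Note that $\theta_i<1$, and define $p_i$ by $1+p_i=(1+P_i)/(1-\theta_i)$. The users in $\cB$ keep their powers throughout.

For a fraction $\tau$ of the time, user 1 is silent and each $i\in\cW$ has power $p_i$. The sum rate in this phase is $S'=\sum_{i\in\cB}C(P_i)+\sum_{i\in\cW}C(p_i)$. For the remaining time, use Proposition~\ref{ach} with powers $(P_i-\tau p_i)/(1-\tau)$ for $i\in\cW$. For small $\tau$ these powers are positive and (\ref{dec}) still holds, so (\ref{Sstar}) is achievable at these powers. Let $S(\tau)$ be the resulting average sum rate. Then $S(0)=S^\star$ and
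\[
\frac{dS}{d\tau}(0)=S'-S^\star-\sum_{i\in\cW}(p_i-P_i)\frac{\partial S^\star}{\partial P_i},\qquad
2\,\frac{\partial S^\star}{\partial P_i}=\frac{1-\theta_i}{1+P_i}+\frac{h_i^2}{T}.
\]
Substituting $p_i-P_i=(1+P_i)\theta_i/(1-\theta_i)$ gives
\[
2\,\frac{dS}{d\tau}(0)=\log\frac{b_-(1+P_k)}{T}-\frac{1+Q}{T}\sum_{i\in\cW}\frac{\theta_i^2}{1-\theta_i}.
\]
As $P_k\to\infty$, the right side tends to $\log(b_-/h_k^2)>0$.
\end{proof}

The inequalities (\ref{dec}) are strict if, for example, $h_k^2<1+P_1+Q$ and $|h_2|,\ldots,|h_{k-1}|$ are large enough. If $A<1$ and the $\sigma_i$ are equal, then Corollary~\ref{explicit} has $L=m$ and $\Theta/L=\theta_i$. Hence $b=b_-=b^\star$, and the two thresholds meet for every $k$. For $k=2$ this takes the following form.

\begin{corollary}\label{iff}
Let $k=2$, $A<1$ and $h_2^2<1+P_1+Q$. Assume that the $\sigma_i$ are equal, which is automatic for $K=3$. Then $\Cs=S^\star$ for every $P_2>0$ if and only if $h_2^2\ge b^\star$.
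\end{corollary}

\begin{remark}
Sharpness here refers to conditions that do not involve $P_k$, such as (\ref{old}). For a given finite $P_k$, the scheme may stay optimal somewhat below $b^\star$. For unequal $\sigma_i$, we show only that the best threshold independent of $P_k$ lies between $b_-$ and $b$.
\end{remark}

\subsection{Below the threshold}
In the next setting, the time sharing used in Theorem~\ref{nec} is optimal up to a gap that vanishes as the power of the strong interferer grows.

\begin{theorem}\label{below}
Let $k=2$, and let $h_i^2=a$ and $P_i=P$ for all $i\in\cW$. Assume that $ma<1$ and $g(a)^m\le h_2^2\le1+P_1$. Let $\bar G$ be the upper concave envelope on $[0,\infty)$ of
\[
G(p)=mC(p)+\frac12\log^+\frac{h_2^2}{1+map}.
\]
Then, for all $P,P_2>0$,
\[
0\le\Cs-C(P_2)-\bar G(P)\le\frac{P_1+Q}{2h_2^2(1+P_2)}.
\]
\end{theorem}
\begin{proof}
For achievability, let the weak interferers use power $p$. Since $h_2^2\le1+P_1$, both values of $\Phi$ are at least $h_2^2/(1+map)$. Proposition~\ref{ach} gives the sum rate $C(P_2)+G(p)$, and time sharing over $p$ gives $C(P_2)+\bar G(P)$.

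For the converse, fix any $p>0$ and put
\[
\theta=\frac{a(1+p)}{1+map}<\frac1m,\qquad \mu_p=\frac{m(1-\theta)}{2(1+p)},\qquad b_p=(1+map)\,g(\theta)^m .
\]
Repeat steps (a)--(c) of the proof of Theorem~\ref{main} with $\nu=ma$ and $L=m$, replacing $P$ by $p$ everywhere except in $T$. Now $e_i\ge n(p-P)$. If $h_2^2<b_p$, step (a) costs an extra $\frac n2\log(b_p/h_2^2)$, because $h(\bv+|h_2|\bz)\le h(\bv+\sqrt{b_p}\,\bz)$. The result is
\begin{equation}\label{line}
\Cs\le\frac12\log\frac{T}{h_2^2}+\ell_p(P),\qquad
\ell_p(x)=mC(p)+\frac12\log\frac{\max(h_2^2,b_p)}{1+map}+\mu_p(x-p).
\end{equation}

We show that $\inf_p\ell_p(P)=\bar G(P)$. Write $G=\max(G_1,G_2)$, where
\[
G_1(x)=mC(x)+\frac12\log\frac{h_2^2}{1+m a x},\qquad G_2(x)=mC(x).
\]
We have $G_1'(p)=\mu_p$ and $G_1''(p)=m(m\theta^2-1)/(2(1+p)^2)<0$, so both functions are concave. The tangent to $G_2$ with slope $\mu_p$ touches at $1+x=(1+p)/(1-\theta)$, and its value at $p$ is $mC(p)+\frac m2\log g(\theta)$. Thus $\ell_p$ is the lowest line of slope $\mu_p$ that lies above $G$. The slopes $\mu_p$ fill the interval $(0,\mu_0)$, where $\mu_0=m(1-a)/2$.

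As $p\to0$, $b_p\to g(a)^m\le h_2^2$, so $\ell_p$ tends to the line of slope $\mu_0$ through $(0,G(0))$. Hence every supporting line of $\bar G$ at $P>0$ has slope at most $\mu_0$. Its slope is positive because $G$ is unbounded. It is therefore one of the lines $\ell_p$ or their limit, and the claim follows.

Finally, $h_2^2\ge1$ gives
\[
\frac12\log\frac{T}{h_2^2}-C(P_2)\le C\left(\frac{P_1+Q}{h_2^2(1+P_2)}\right)\le\frac{P_1+Q}{2h_2^2(1+P_2)}.
\]
Together with (\ref{line}), this proves the upper bound.
\end{proof}

\section{Conclusions}
Joint decoding with Gaussian codebooks achieves the sum capacity of the many-to-one IC on a strictly larger set of channels than case $\mathcal{MI}k_1$ of \cite{GCB17}. When $A<1$ and the weak interferers have equal $h_i^2(1+P_i)$, the threshold (\ref{bstar}) is the smallest one valid for all powers of the limiting strong interferer. The exact threshold for a given finite power, and for unequal weak interferers, is not determined here.

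\appendix
\subsection{Proof of Lemma~\ref{split}}\label{appA}
For $0<\eta<1$, let
\[
\bo_\eta=\sqrt{\eta/Q}\;\bs+\sqrt{1-\eta}\;\bz .
\]
Note that $\Theta<1$, and put
\[
\theta=\frac\Theta L,\qquad w=\frac{\theta}{1-\theta},\qquad t=\frac{w(Q+\nu)}{Q}>w .
\]
For $0<\alpha\le w$ and $\sigma>0$, define
\[
d(\alpha)=D_1(\bo_{\alpha/t})\ge0,\qquad M(\sigma,\alpha)=I(\bv;\bv+\sqrt\sigma\,\bo_{\alpha/t}).
\]
All these quantities are finite. Since $w/t=Q/(Q+\nu)$ and $\Theta w/t=Q/(1+Q)$, the lemma states that
\begin{equation}\label{goal}
I(\bv;\bv+\sqrt b\,\bz)\le M(1+Q,\Theta w)+L\,d(w)-d(\Theta w).
\end{equation}

\emph{Step 1: one genie signal.} Let $\alpha,\beta>0$ with $\lambda=\alpha+\beta\le w$, and set
\begin{equation}\label{update}
\sigma'=\sigma\,\frac{(1+\beta)^2+\alpha\beta}{(1+\beta)^2},\qquad
\alpha'=\frac{\alpha}{(1+\beta)^2+\alpha\beta}.
\end{equation}
We claim that
\begin{equation}\label{step}
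M(\sigma',\alpha')\le M(\sigma,\alpha)+d(\lambda)-d(\alpha)-d(\beta).
\end{equation}
Take a new independent standard Gaussian vector $\bz'$, and rotate the pair $(\bo_{\lambda/t},\bz')$:
\[
\ba=\frac{\sqrt\alpha\,\bo_{\lambda/t}+\sqrt\beta\,\bz'}{\sqrt\lambda},\qquad
\bu=\frac{\sqrt\beta\,\bo_{\lambda/t}-\sqrt\alpha\,\bz'}{\sqrt\lambda}.
\]
If $\kappa>0$ and $\kappa^2+\kappa'^2=1$, then $\kappa\bo_\eta+\kappa'\bz'$ has the law of $\bo_{\kappa^2\eta}$. Hence $\ba$ and $\bu$ have the laws of $\bo_{\alpha/t}$ and $\bo_{\beta/t}$. By rotation invariance, the divergence of $(\ba,\bu)$ from $\cN(0,I_{2n})$ is $d(\lambda)$. The reference law is a product, so
\begin{equation}\label{cost}
I(\ba;\bu)=d(\lambda)-d(\alpha)-d(\beta).
\end{equation}
Let $c=\sqrt{\alpha\beta}/(1+\beta)$. Then $\sqrt\alpha-c\sqrt\beta=\sqrt\alpha/(1+\beta)>0$, and
\[
\sigma(1+c^2)=\sigma',\qquad \frac{(\sqrt\alpha-c\sqrt\beta)^2}{1+c^2}=\alpha' .
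\]
Therefore $\sqrt\sigma(\ba-c\bu)$ has the law of $\sqrt{\sigma'}\,\bo_{\alpha'/t}$. Since $\bv$ is independent of $(\ba,\bu)$,
\begin{align*}
M(\sigma',\alpha')&\le I(\bv;\bv+\sqrt\sigma\,\ba,\bu)\\
&=h(\bv+\sqrt\sigma\,\ba\,|\,\bu)-h(\sqrt\sigma\,\ba\,|\,\bu)\\
&\le h(\bv+\sqrt\sigma\,\ba)-h(\sqrt\sigma\,\ba)+I(\ba;\bu).
\end{align*}
With (\ref{cost}), this proves (\ref{step}).

Let $\phi(x)=x/(1+x)$. From (\ref{update}), $1+\alpha'=(1+\beta)(1+\lambda)/((1+\beta)^2+\alpha\beta)$. This yields two identities:
\begin{equation}\label{ident}
\phi(\alpha')+\phi(\beta)=\phi(\lambda),\qquad \sigma'(1+\alpha')(1+\beta)=\sigma(1+\lambda).
\end{equation}

\emph{Step 2: the recursion.} A state consists of $\sigma$, $\alpha$ and a finite list $\cL$ of numbers in $(0,w]$, with repetitions allowed. Initially $\sigma=1+Q$, $\alpha=\Theta w$, and $\cL$ holds $L$ copies of $w$. One move does the following.
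\begin{enumerate}
\item Take a largest entry $\lambda$ of $\cL$, and put $\beta=\lambda-\alpha$.
\item Replace $(\sigma,\alpha)$ by $(\sigma',\alpha')$ from (\ref{update}).
\item Replace the entry $\lambda$ by the two entries $\beta$ and $\alpha'$.
\end{enumerate}
We show by induction that every move is well defined and that every state satisfies
\begin{equation}\label{inv}
\sum_{x\in\cL}x-\alpha=\Theta,\qquad
\sum_{x\in\cL}\phi(x)=\Theta,\qquad
\sigma\prod_{x\in\cL}(1+x)=\frac{1+Q}{(1-\theta)^L}.
\end{equation}
These hold initially, because $(L-\Theta)w=L\theta=\Theta$, $\phi(w)=\theta$ and $1+w=1/(1-\theta)$. Suppose that they hold in some state. Subtracting the second equation from the first, and using $x-\phi(x)=x\phi(x)$, gives
\begin{equation}\label{room}
\alpha=\sum_{x\in\cL}x\,\phi(x)\le\Theta\lambda<\lambda .
\end{equation}
Thus $\beta>0$, and both new entries lie in $(0,\lambda)$. The move preserves the first equation of (\ref{inv}) because $\beta=\lambda-\alpha$. It preserves the other two by (\ref{ident}).

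Now consider
\[
\Psi=M(\sigma,\alpha)+\sum_{x\in\cL}d(x)-d(\alpha).
\]
Initially, $\Psi$ is the right side of (\ref{goal}). A move changes it by
\[
M(\sigma',\alpha')-M(\sigma,\alpha)-d(\lambda)+d(\beta)+d(\alpha),
\]
which is at most zero by (\ref{step}). After each move the current $\alpha$ is an entry of $\cL$, so $\Psi\ge M(\sigma,\alpha)$. Hence the right side of (\ref{goal}) is at least $M(\sigma,\alpha)$ after any positive number of moves.

\emph{Step 3: the limit.} By (\ref{room}), $\beta\ge(1-\Theta)\lambda\ge(1-\Theta)\alpha$. So $\alpha'\le\alpha/(1+(1-\Theta)\alpha)^2$, and $\alpha$ decreases to zero along the recursion. Since $\log(1+x)\ge\phi(x)$, the last two equations of (\ref{inv}) give, in every state,
\[
\sigma\le\frac{(1+Q)\,e^{-\Theta}}{(1-\theta)^L}=b .
\]
Write $\eta=\alpha/t$. Removing the independent term in $\bs$ cannot increase $h(\bv+\sqrt\sigma\,\bo_\eta)$, so
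\begin{align*}
M(\sigma,\alpha)&\ge h\big(\bv+\sqrt{\sigma(1-\eta)}\,\bz\big)-h(\sqrt\sigma\,\bo_\eta)\\
&=I\big(\bv;\bv+\sqrt{\sigma(1-\eta)}\,\bz\big)-I(\bs;\bo_\eta)\\
&\ge I(\bv;\bv+\sqrt b\,\bz)-\frac{\eta\,\E\|\bs\|^2}{2Q(1-\eta)} .
\end{align*}
The last term tends to zero along the recursion. This proves (\ref{goal}).\hfill$\square$

\subsection{Proof of Lemma~\ref{merge}}\label{appB}
Below, $i$ ranges over $\cW$ and $j$ over $\cW\cup\{0\}$. Put $V_i=h_i\bx_i$, $q_i=h_i^2P_i$, $\sigma_0=Q+\nu$ and $c_i=L\sigma_i/\sigma_0$. For $u\ge1$, let
\[
n_i=h_i^2+(u-1)\sigma_i=u\sigma_i-q_i,\qquad n_0=\nu+(u-1)\sigma_0=u\sigma_0-Q .
\]
By (\ref{weak}), $h_i^2\le\nu$, $c_i\le1$ and $\sum_ic_ih_i^2\le\nu$. It follows that $\sigma_i\le\sigma_0$ and $\sum_ic_i\sigma_i\le\nu+Q=\sigma_0$. Hence, for all $u\ge1$,
\begin{equation}\label{pack}
n_i\le n_0,\qquad c_i\le1,\qquad\sum_ic_in_i\le n_0 .
\end{equation}
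Take jointly Gaussian vectors $N_j\sim\cN(0,n_jI)$, independent of the inputs, such that $N_0-N_i$ is independent of $N_i$ for each $i$. For instance, sample one Brownian motion at the times $n_j$. Let $Y_i=V_i+N_i$ and $Y_0=\sum_iV_i+N_0$. With $f_{Y_j}$ the density of $Y_j$, define
\[
\rho_j=-\nabla\log f_{Y_j}(Y_j)=\frac{\E[N_j|Y_j]}{n_j},\qquad r_j=u\sigma_j\rho_j-Y_j .
\]
Each $r_j$ has zero mean. De Bruijn's identity, (\ref{D}) and $\E\langle\rho_j,Y_j\rangle=n$ give
\begin{equation}\label{debruijn}
\frac{d}{du}D_{u\sigma_j}(Y_j)=-\frac{\E\|r_j\|^2}{2u^2\sigma_j}.
\end{equation}

\emph{Step 1: a projection identity.} Since $Y_0-Y_i$ is independent of $Y_i$, we have $\E[\rho_i|Y_0]=\rho_0$ \cite{Bla65}. Also $\E[N_i|Y_0]=(n_i/n_0)\E[N_0|Y_0]=n_i\rho_0$. Thus $\E[r_i|Y_0]=q_i\rho_0-\E[V_i|Y_0]$, and
\begin{equation}\label{proj}
\sum_i\E[r_i|Y_0]=Q\rho_0-(Y_0-n_0\rho_0)=r_0 .
\end{equation}

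\emph{Step 2: variance drop.} Let $f_0=\E[r_0|N_0]$ and $f_i=\E[r_0|V_i,N_0]-f_0$. By independence, these are projections of $r_0$ onto mutually orthogonal subspaces, so $\sum_j\E\|f_j\|^2\le\E\|r_0\|^2$. Next,
\[
\E[r_0|V_i,N_i]=\E[f_0|N_i]+\E[f_i|V_i,N_i],
\]
and the two terms are orthogonal because $\E[f_i|N_i]=0$. Conditioning on $N_i$ multiplies the squared norm of the degree-$l$ Hermite component of $f_0$ by $(n_i/n_0)^l$. The component of degree zero vanishes, because $\E f_0=0$. With (\ref{pack}), this gives
\begin{equation}\label{drop}
\sum_ic_i\,\E\big\|\E[r_0|V_i,N_i]\big\|^2\le\sum_ic_i\Big(\frac{n_i}{n_0}\E\|f_0\|^2+\E\|f_i\|^2\Big)\le\E\|r_0\|^2 .
\end{equation}

\emph{Step 3: integration.} By (\ref{proj}), the Cauchy--Schwarz inequality and (\ref{drop}),
\[
\E\|r_0\|^2=\sum_i\E\big\langle\E[r_0|V_i,N_i],r_i\big\rangle\le\big(\E\|r_0\|^2\big)^{1/2}\Big(\sum_i\frac{\E\|r_i\|^2}{c_i}\Big)^{1/2}.
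\]
Therefore $L\,\E\|r_0\|^2/\sigma_0\le\sum_i\E\|r_i\|^2/\sigma_i$. By (\ref{debruijn}), the function
\[
u\mapsto L\,D_{u\sigma_0}(Y_0)-\sum_iD_{u\sigma_i}(Y_i)
\]
is nondecreasing. It is at most $L\,D_{u\sigma_0}(Y_0)$, which tends to zero as $u\to\infty$ by (\ref{D}) and $h(Y_0)\ge h(N_0)$. Its value at $u=1$ is therefore at most zero. By the scale invariance of $D$, this is the statement of the lemma.\hfill$\square$
\end{document}
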